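# Atom-Centered Descriptors and the Body Order Needed to Learn Forces

Claude

*Autonomous unpublished manuscript*

## Abstract

Many machine-learned interatomic potentials apply a nonlinear readout to correlations of the neighbor density, truncated at a fixed order. Pozdnyakov et al. (2020) asked which correlations describe an atomic environment completely and with a smooth inverse, and whether a fixed order is enough. We determine, up to an absolute additive constant, the order needed to approximate all smooth invariant functions of at most $n$ neighbors in $\mathbb R^3$ together with their first $s$ derivatives. For $1\le s\le n/2$ it is $s+\rho(n/s)+O(1)$, where $\rho(x)\sim\log x/\log\log x$ is an explicit arithmetic function. In particular, no fixed order is universal for forces, whatever the basis and the readout, while order $(1+o(1))\log n/\log\log n$ is.

## 1. Introduction

Correlations of the neighbor density are a standard input for learning on atomistic data. They underlie symmetry functions (Behler & Parrinello, 2007), the power spectrum and bispectrum (Bartók et al., 2013), moment tensor potentials (Shapeev, 2016), and the atomic cluster expansion (Drautz, 2019). A correlation of order $\nu$ sums an invariant function over all $\nu$-tuples of neighbors. Order $n$ is universal for $n$ neighbors, but is too expensive. In practice one keeps a small order and relies on a nonlinear readout to supply the rest.

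This can fail. Pozdnyakov et al. (2020) found different environments with the same correlations of orders two and three. They posed the problem of deciding which features guarantee an invariant representation that is complete and has a smooth inverse. Smoothness matters because potentials are used through their derivatives: gradients give forces, and higher derivatives give vibrational properties. Pozdnyakov et al. (2021) went on to exhibit low-order descriptors whose Jacobians have singularities that symmetry does not explain.

The strongest counterexamples that we know are due to Domina & Ceriotti (2026), who showed that order seven is incomplete. They also gave examples at every order for a truncated angular basis, but these are resolved by enlarging the basis. For large $n$, these results place the order needed to learn forces between $8$ and $n$. Related positive results concern the reconstruction of planar sets (Pebody et al., 2003), descriptors that apply a nonlinearity before pooling over triplets (Nigam et al., 2024), and polynomial degree in place of correlation order (Hordan et al., 2026).

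We find the required order up to an additive constant. The obstruction is an environment in which every few shells of atoms share a symmetry that the whole environment lacks. The forces of a low-order model are constrained by these partial symmetries, while the true forces need not be. Most of our work goes into proving that no environment is substantially worse.

### 1.1 Our Contributions

Let $\rho(x)$ be the largest $k$ such that the product of the first $k$ terms of $2,2,3,3,5,5,7,7,\dots$ is at most $x$, and set $\rho(x)=0$ for $x<1$.

1. **Limitations of fixed order.** We construct environments at which an $s$-th derivative vanishes for every model of order below $s+\rho(n/s)-4$, but not for every invariant target.
2. **Frames of low degree.** For an environment with symmetry group $H$, we write the indicator of $H$ as a polynomial of degree $\rho(n/|H|)+O(1)$ in the rotated density. The proof uses Breuillard's height gap theorem.
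3. **Matching universality.** We use these polynomials to show that order $s+\rho(n/s)+O(1)$ suffices. One step shows that a constant order separates environments, so the growth with $n$ is caused by derivatives alone.

| Quantities approximated | Necessary and sufficient order |
|---|---|
| Values and forces | $\rho(n)+O(1)\sim\log n/\log\log n$ |
| Derivatives up to order $s$, for $1\le s\le n/2$ | $s+\rho(n/s)+O(1)$ |
| Derivatives of all orders | $\Theta(n)$ |

*Table 1. Orders required for at most $n$ neighbors. The constant in the upper bounds is absolute, but our proof makes it very large.*

### 1.2 Paper structure

Section 2 states the main theorem and the lower bound. Section 3 constructs frames of low degree, and Section 4 uses them to match derivatives. The appendices contain complete proofs.

## 2. Descriptors, models, and derivatives

**Preliminaries.** An *environment* is a nonempty finite set $X\subset\mathbb R^3\setminus\{0\}$, the positions of identical neighbors of a central atom. Let $\mathcal C_m$ be the open set of ordered environments with $m$ atoms, and let $\mathcal C_{\le n}=\bigsqcup_{m\le n}\mathcal C_m$. A function on these spaces is *invariant* if it is unchanged by $O(3)$ and by permutations. Two tuples are *congruent* if they differ by an element of $O(3)$, or equivalently have the same Gram matrix. We write an environment near $X$ as $Y=(y_x)_{x\in X}$. Smooth means $C^\infty$, and $O(1)$ always denotes an absolute bound.

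### 2.1 Models of a given order

A *feature of order $k$*, also called body order $k+1$, is a function
$$\Phi_\varphi(X)=\sum_{x_1,\dots,x_k\in X}\varphi(x_1,\dots,x_k),$$
where $\varphi$ is smooth and $O(3)$-invariant. A *model of order $\nu$* is a smooth function of finitely many features of order at most $\nu$.

**Definition 2.1.** Let $\nu_s(n)$ be the least $\nu$ such that models of order $\nu$ approximate every smooth invariant function on $\mathcal C_{\le n}$, together with its derivatives up to order $s$, uniformly on compact sets.

Restricting $\varphi$ to polynomials, or the readout to any $C^s$-dense class of networks, does not change $\nu_s(n)$. Clearly $\nu_s(n)\le n$, and $\nu_s(n)$ is nondecreasing in $s$.

**Theorem 2.2.** *There is an absolute constant $c$ such that, for all $1\le s\le n/2$,*
$$s+\rho(n/s)-4\;\le\;\nu_s(n)\;\le\;s+\rho(n/s)+c.$$

The prime number theorem gives $\rho(x)\sim\log x/\log\log x$. Taking $s=\lfloor n/2\rfloor$ also shows that a descriptor with a smooth inverse, in the sense that every smooth invariant is a smooth function of it, needs order at least $n/2-O(1)$.

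Write $\Omega(q)$ for the number of prime factors of $q$, with multiplicity. We will use that $\rho(x)$ is the maximum of $\Omega(q)$ over cube-free $q\le x$, and that $\rho(2x)\le\rho(x)+1$.

The following invariant version of a theorem of Nachbin (1949) reduces the upper bound to pointwise statements.

**Proposition 2.3.** *Let $s\ge1$. Suppose that models of order $\nu$ separate the orbits in $\mathcal C_{\le n}$. Suppose also that, at each $X\in\mathcal C_{\le n}$, every smooth invariant agrees up to order $s$ with some such model. Then $\nu_s(n)\le\nu$.*

### 2.2 Limitations of fixed order

**Example 2.4.** Take coaxial regular polygons with $6$, $10$ and $15$ vertices, and put one more atom on their axis. A term of order three that involves the axial atom sees at most two polygons. Any two of the polygons share a nontrivial rotation, and summing over its powers cancels the transverse gradient. Every model of order three therefore predicts a force on that atom along the axis. For generic sizes, heights and twists the environment has no symmetry, so the true force can be transverse.

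**Theorem 2.5.** *Let $s\ge1$ and let $q$ be cube-free, with $s+\Omega(q)\ge4$. If*
$$n\ge s-1+sq\Big(1+\sum_{p\mid q}\frac1p\Big),$$
*where $p$ runs over primes, then $\nu_s(n)\ge s+\Omega(q)$.*

*Proof idea.* We use one ring for each prime dividing $q$, and differentiate along $s$ displacements with disjoint supports. The displacements occupy $s$ arguments of a feature. Cancelling their total angular frequency takes $\Omega(q)$ more. A symmetry of order $s$ prevents the readout from assembling this derivative out of lower ones.

## 3. Weighted frames of low degree

Averaging against input-dependent weights on a group, known as a weighted frame, turns a non-invariant function into an invariant one (Pozdnyakov & Ceriotti, 2023; Dym et al., 2024). For the average to be a low-order feature, we need weights that are low-degree polynomials in the density.

Fix an environment $X$ with span $L$. Let $G=O(L)$, regarded as a subgroup of $O(3)$ that fixes $L^\perp$, and let $H=\{g\in G:gX=X\}$. This group is finite. For $z\in L$ define a function on $G$ by
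$$e_z(g)=\mathbf 1_X(gz).$$
Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ in the $e_z$. Its elements are invariant under left multiplication by $H$. The space is closed under right translation, since $e_z(gg')=e_{g'z}(g)$.

**Theorem 3.1.** *Every environment contains a set $S$ of $O(1)$ points, spanning $L$, such that $w=\prod_{z\in S}e_z$ is supported in a finite subgroup $F$ of $G$.*

We call $S$ an *anchor*. Note that $w=1$ on $H$, so $H\le F$. The strategy of using a bounded pattern to reduce to a smaller group comes from the planar work of Pebody et al. (2003).

*Proof idea.* We specialize to a number field and measure the arithmetic height of the rotations that map $S$ into $X$. Enlarging $S$ lowers this height by any prescribed factor. A second operation returns $S$ to a fixed size and raises the height by a fixed factor only. Together they produce a height so small that the rotations cannot be in general position.

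**Proposition 3.2.** *Features of order $O(1)$ determine every environment up to $O(3)$.*

To control derivatives we must go further, and shrink the support of the weights from $F$ to $H$.

**Theorem 3.3.** *If $|X|\le n$, then $\mathbf 1_H=wP$ for some $P\in\mathcal P_k$ with $k\le\rho(n/|H|)+O(1)$.*

*Proof idea.* The group $F$ has a cyclic subgroup of bounded index. On that subgroup, the required degree is the diameter of a Cayley graph of characters. The group may be much larger than $n$, but the small support of $w$ lets us pass to a quotient of order $O(n/|H|)$.

## 4. From frames to derivatives

**Proposition 4.1.** *Let $|X|\le n$. Every smooth invariant agrees at $X$, up to order $s$, with a model of order*
$$\rho(n/|H|)+\min(s,2|H|)+O(1).$$

*Proof idea.* Each term of a suitable Taylor expansion involves at most $s+3$ labelled atoms. Theorem 3.3 turns its average over $H$ into a feature. When $H$ is small, Noether's bound lets the readout generate the terms of high degree.

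**Proof of Theorem 2.2.** We first prove the upper bound. If $2|H|\ge s$, then $\rho(n/|H|)\le\rho(n/s)+1$. If $2|H|<s$, then
$$\rho(n/|H|)+2|H|\le\rho(n/s)+1+\log_2(s/|H|)+2|H|\le\rho(n/s)+s+3.$$
The last step uses $\log_2t\le t$ and $t-1\le s-2|H|$, where $t=s/(2|H|)$. Propositions 2.3, 3.2 and 4.1 now give the bound.

For the lower bound we may assume $s+\rho(n/s)\ge5$. Choose a cube-free $q_0\le n/s$ with $\Omega(q_0)=\rho(n/s)\ge1$. Let $p_0$ be its largest prime factor, and put $q=q_0/p_0$. If $q=1$, Theorem 2.5 needs $2s-1\le n$ atoms. If $q\ge2$, we have $\sum_{p\mid q}1/p\le(p_0-1)/2$, so it needs at most
$$s\big(1+q(p_0+1)/2\big)\le sqp_0\le n$$
atoms. In both cases $\nu_s(n)\ge s+\rho(n/s)-1$. ∎

## 5. Conclusion and open questions

A fixed correlation order suffices to approximate the values of invariant functions, but not their derivatives. We have determined the order needed for $s\le n/2$ derivatives up to an additive constant.

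Several questions remain. Our constant is far too large to guide the design of a model, and a small explicit value would be useful. The lower bound concerns uniform error near highly structured environments, so it does not determine average force errors on realistic data. It also concerns a single center. We do not know how much summing over centers, or passing messages between them, lowers the order needed for forces.

## Appendix structure

Appendix A states the results that we quote. Appendix B treats cyclic groups, and Appendix C proves the group-theoretic result behind Theorem 3.1. Appendix D proves the statements of the main text in order.

## A. Additional Background

**Invariants.** A smooth $O(3)$-invariant function of several vectors is a smooth function of their Gram matrix (Schwarz, 1975). For a real representation of a finite group $H$, the invariant polynomials are generated by the $H$-averages of monomials of degree at most $|H|$ (Noether, 1916).

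Let a compact Lie group $\Gamma$ act smoothly on a manifold, and let $X$ have stabilizer $\Gamma_X$. By the slice theorem, smooth invariants near the orbit of $X$ correspond to smooth $\Gamma_X$-invariants near $0$ in the normal space to the orbit. A point of this slice has the same stabilizer in $\Gamma$ as in $\Gamma_X$ (Bredon, 1972).

**Subgroups.** We use three consequences of the classical classifications.

- A finite subgroup of $O(3)$ contains a cyclic group of rotations of index at most $120$.
- A proper closed subgroup of $SU(2)$ is finite or lies in the normalizer of a circle subgroup.
- A proper algebraic subgroup of $SL_2(\mathbb C)$ has order at most $120$, or is conjugate to a group of triangular matrices or a group of monomial matrices.

**Heights.** Let $K$ be a number field. Give each place $v$ the weight $\omega_v=[K_v:\mathbb Q_v]/[K:\mathbb Q]$. The archimedean weights sum to one, and the product formula states that $\sum_v\omega_v\log|t|_v=0$ for $t\in K^\times$.

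For finite $v$, let $\mathcal B_v$ be the space of ultrametric norms on $K_v^2$ up to scale. It is a locally finite metric tree, and every line has an orthogonal complement for each such norm (Goldman & Iwahori, 1963). For archimedean $v$, let $\mathcal B_v$ be the space of Hermitian norms on $\mathbb C^2$ up to scale, which is hyperbolic $3$-space. We scale the metrics so that
$$d_v(go_v,o_v)=\log\|g\|_{o_v}=\log\|g^{-1}\|_{o_v}\qquad(g\in SL_2(K),\ o_v\in\mathcal B_v),$$
where $\|\cdot\|_{o_v}$ is the operator norm.

These spaces are proper and CAT(0). Strong convexity of the squared distance implies that a finite set $W$ with circumcenter $z$ and circumradius $r$ satisfies
$$\max_{u\in W}d_v(u,z')^2\ge r^2+d_v(z,z')^2\quad\text{for all }z'.\tag{1}$$

Let $\mathcal B$ consist of the families $o=(o_v)$ that are standard at all but finitely many places. Define
$$h_o(g)=\sum_v\omega_v\,d_v(go_v,o_v).$$

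For a finite $E\subset SL_2(K)$, the normalized height is
$$\hat h(E)=\lim_{j\to\infty}\frac1j\sum_v\omega_v\log\max_{g\in E^j}\|g\|_v,$$
computed with the standard norms. Breuillard (2011, Theorem 1.2 of the arXiv version) proved that $\hat h(E)>\varepsilon_0$ whenever $E$ generates a nonamenable, strongly irreducible group. Here $\varepsilon_0>0$ is independent of $E$ and $K$. Changing finitely many norms does not affect the limit, so submultiplicativity gives the following form.

**Theorem A.1 (Breuillard).** *If a finite $E\subset SL_2(K)$ generates a Zariski-dense subgroup, then $\sum_{a\in E}h_o(a)>\varepsilon_0$ for every $o\in\mathcal B$.*

## B. Rational functions on cyclic groups

We write character groups additively, and let $k\Sigma$ denote the sums of at most $k$ elements of $\Sigma$. Call a subset of a finite cyclic group *saturated* if, with each $\sigma$, it contains all generators of $\langle\sigma\rangle$. We use three elementary facts.

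- The Fourier support of a rational vector is saturated, by Galois conjugation. Images of saturated sets in quotients are saturated.
- Each Sylow subgroup of $\langle\Sigma\rangle$ lies in $\langle\sigma\rangle$ for some $\sigma\in\Sigma$, because the subgroups of a cyclic $p$-group form a chain.
- Each element of a finite cyclic group is a sum of at most three generators, and of two if the order is odd. Indeed, modulo an odd prime power every residue is a sum of two units, and also of three. Modulo a power of two, even residues are sums of two units and odd residues are sums of three. The Chinese remainder theorem combines these statements.

The first lemma is a vector-valued form of the Galois arguments of Grünbaum & Moore (1995) and Pebody (2004), with a weaker constant.

**Lemma B.1.** *Let a finite cyclic group $C$ act on a finite set $Z$. Any $f,f'\in\mathbb Q^Z$ in different orbits are separated by a $C$-invariant polynomial of degree at most $9$. For a finite group $F\le O(3)$ in place of $C$, degree $1080$ suffices.*

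*Proof.* Suppose the invariants of degree at most $9$ agree. Decompose $f=\sum_\chi f_\chi$ into eigenvectors, and let $\Sigma=\{\chi:f_\chi\ne0\}$. The entries of $f_{\chi_1}\otimes\dots\otimes f_{\chi_j}$ are invariant polynomials whenever $\sum\chi_i=0$.

The case $j=2$ shows that $f'$ has the same Fourier support, and that $f'_\chi=c(\chi)f_\chi$ for scalars $c(\chi)\neq0$. It then follows that $\prod c(\chi_i)=1$ for every relation $\sum\chi_i=0$ in $\Sigma$ with at most nine terms.

The set $U=\bigcup_{\chi\in\Sigma}\langle\chi\rangle$ lies in $3\Sigma$. Extend $c$ to $U$ multiplicatively, using representations with at most three terms. Relations with at most six terms show that this is well defined. Those with at most nine show that it is a homomorphism on each $\langle\chi\rangle$.

In particular, $c$ is a homomorphism on each Sylow subgroup of $\langle\Sigma\rangle$. These restrictions combine into a character of $\langle\Sigma\rangle$, which agrees with $c$ on every $\langle\chi\rangle$. By duality it has the form $\chi\mapsto\chi(g)$ for some $g\in C$. Thus $f'=gf$.

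For the second claim, let $C\le F$ be cyclic of index at most $120$. A generic $C$-invariant $P$ of degree at most $9$ has $P(gf)\ne P(f')$ for all $g\in F$. The polynomial $\prod_{Cg\in C\backslash F}\big(P(g\,\cdot)-P(f')\big)$ is $F$-invariant, and vanishes at $f'$ but not at $f$. ∎

**Lemma B.2.** *A nonzero rational function $w$ on a finite cyclic group $C$, supported on at most $t$ points, has a nonzero Fourier coefficient at some $\chi$ with $|\ker\chi|\le t$.*

*Proof.* We use induction on $|C|$, the trivial group being clear. Write $C=C_p\times C'$ with $C_p$ a nontrivial Sylow subgroup. If $w$ is invariant under the subgroup of order $p$, pass to the quotient. This divides the size of the support by $p$, and pulling a character back multiplies the size of its kernel by $p$.

Otherwise, for some faithful character $\psi$ of $C_p$, the function $y\mapsto\sum_xw(x,y)\psi(x)$ on $C'$ is nonzero. Write it as $\sum_j\beta_jw_j$, where the $\beta_j$ are a rational basis of the field generated by the values of $\psi$. Each $w_j$ is rational and has at most $t$ nonzero values.

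By induction, some $w_j$ has a nonzero coefficient at a character $\chi'$ with $|\ker\chi'|\le t$. Cyclotomic fields of coprime orders are linearly disjoint, so $w$ has a nonzero coefficient at $\psi\otimes\chi'$. Its kernel is $\ker\chi'$. ∎

The next bound is known in the language of integral circulant graphs (Bašić et al., 2024). We include a short proof.

**Lemma B.3.** *If $\Sigma$ is a saturated generating subset of $\mathbb Z_q$, then $(\rho(q)+2)\Sigma=\mathbb Z_q$.*

*Proof.* Let $r(q)=\sum_{p^a\|q}\min(a,2)\le\rho(q)$. For odd $q$ we show that $r(q)$ terms suffice, by repeatedly factoring out a subgroup $\langle\sigma\rangle$ with $\sigma\in\Sigma$.

If $p^2\mid q$, choose $\langle\sigma\rangle$ to contain the Sylow $p$-subgroup. This costs two terms and lowers $r$ by at least two. If $q>1$ is squarefree, choose any $\sigma\ne0$, and let its order have $j$ prime factors. This costs $\min(j,2)$ terms and lowers $r$ by $j$.

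For even $q$, first factor out a subgroup $\langle\sigma\rangle$ containing the Sylow $2$-subgroup. This costs three terms and lowers $r$ by at least one. ∎

## C. Reducing to a finite group

For a nonempty finite subset $A$ of a group and $\emptyset\ne S\subseteq A$, put
$$T_A(S)=\{g:gS\subseteq A\}.$$
This finite set contains the identity. We call it a *$k$-refinement* of $A$ if $|S|\le k$. Since $T_{T_A(S)}(S')=T_A(S'S)$, a $k'$-refinement of a $k$-refinement is a $kk'$-refinement.

**Theorem C.1.** *Every nonempty finite $A\subset O(3)$ has an $O(1)$-refinement that generates a finite group.*

We first lower the height. The second stage below adapts the core-set argument for enclosing balls (Bădoiu & Clarkson, 2003).

**Lemma C.2.** *For each $\varepsilon>0$ there is $k(\varepsilon)$, independent of $K$, with the following property. Let $B\subset SL_2(K)$ be finite and nonempty, with $h_o\le R$ on $B$ and $R>0$. Then $h_z\le\varepsilon R$ on some $k(\varepsilon)$-refinement of $B$, for some $z\in\mathcal B$.*

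*Proof.* Put $J=\lceil100/\varepsilon^2\rceil$ and $\eta=2^{-J-1}$.

*Stage 1.* For a list $U$ of elements of $B$, with repetitions allowed, define
$$m_v(U)=\min_{c_v\in\mathcal B_v}\frac1{|U|}\sum_{u\in U}d_v(uo_v,c_v),\qquad m(U)=\sum_v\omega_vm_v(U)\le R.$$
Start with one element. While some $g\in T_B(U)$ satisfies $m(U,gU)>m(U)+\eta R$, replace $U$ by the concatenation $(U,gU)$. This stops within $1/\eta$ steps. Let $B_1=T_B(U)$, and let $c=(c_v)\in\mathcal B$ consist of minimizers for the final $U$.

For $g\in B_1$, put $\Delta_v(g)=m_v(U,gU)-m_v(U)$. Then $\Delta_v(g)\ge0$, because $m_v(gU)=m_v(U)$. The stopping rule gives $\sum_v\omega_v\Delta_v(g)\le\eta R$. The triangle inequality through a minimizer for $(U,gU)$ gives
$$d_v(gc_v,c_v)\le2m_v(U)+2m_v(U,gU)=4m_v(U)+2\Delta_v(g).$$
Consequently, every nonempty $W\subseteq B_1$ with $|W|\le2^J$ satisfies
$$\sum_v\omega_v\max_{g\in W}d_v(gc_v,c_v)\le4R+2|W|\eta R\le5R.\tag{2}$$

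*Stage 2.* For $W\subseteq B_1$, let $z_v$ and $r_v(W)$ be the circumcenter and circumradius of $Wc_v$. Put $z=(z_v)\in\mathcal B$ and $r(W)=\sum_v\omega_vr_v(W)$.

Every point is at distance at least $d_v(gz_v,z_v)/2$ from $z_v$ or from $gz_v$. Hence (1) gives
$$r_v(W\cup gW)^2\ge r_v(W)^2+d_v(gz_v,z_v)^2/4.$$
By Minkowski's inequality,
$$r(W\cup gW)^2\ge r(W)^2+h_z(g)^2/4.$$

Start with a singleton $W$. While some $g\in T_{B_1}(W)$ has $h_z(g)>\varepsilon R$, replace $W$ by $W\cup gW$ and update $z$. After $J$ steps we would have $r(W)>5R$, contradicting (2). The process therefore stops earlier, and $T_{B_1}(W)$ is the required refinement. ∎

Let $M=121$. Call a set of $M$ matrices in $SL_2$ *spread* if any four of them are linearly independent. In any basis, at most three of them are upper triangular and at most four are monomial. A spread set therefore generates a Zariski-dense subgroup.

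**Lemma C.3.** *There is an absolute $c_1\ge1$ such that, for all spread $E\subset SL_2(K)$, all $g,x\in SL_2(K)$ and all $o\in\mathcal B$,*
$$\frac1M\sum_{a\in E}h_o(gax)\ge h_o(x)+\frac12h_o(g)-c_1\Big(1+\max_{a\in E}h_o(a)\Big).$$

*Proof.* Fix a place $v$ and write $\|\cdot\|=\|\cdot\|_{o_v}$. Let $\lambda_v=\max_{a\in E}\log\|a\|\ge0$. Let $\delta_v$ be $1$ if $v$ is archimedean, and $0$ otherwise.

For a quadruple $I=\{a_1,\dots,a_4\}\subset E$, the determinant $D_I=\det(\operatorname{tr}a_ia_j)$ is a nonzero element of $K$. Every matrix satisfies $|\operatorname{tr}b|_v\le2^{\delta_v}\|b\|$, so $|D_I|_v\le384^{\delta_v}e^{8\lambda_v}$. Thus
$$\kappa_{v,I}:=\delta_v\log1536+8\lambda_v-\log|D_I|_v\ge0.$$

Expand an arbitrary matrix over $K_v$, or over $\mathbb C$ in the archimedean case, as $b=\sum t_ia_i$. Cramer's rule for the equations $\operatorname{tr}(a_jb)=\sum_it_i\operatorname{tr}(a_ja_i)$ gives $|t_i|_v\le384^{\delta_v}e^{7\lambda_v}\|b\|/|D_I|_v$. It follows that
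$$\|gbx\|\le e^{\kappa_{v,I}}\|b\|\max_{a\in I}\|gax\|.$$

Choose vectors $u,u'$ at which $x,g$ attain their operator norms. Let $b$ send $xu$ to $u'$ and vanish on an orthogonal complement of $xu$. Then $\|gbx\|=\|g\|\|b\|\|x\|$. With $\kappa_v=\sum_I\kappa_{v,I}$, every quadruple therefore contains an $a$ such that
$$\log\|gax\|\ge\log\|x\|+\log\|g\|-\kappa_v.$$

At most three elements of $E$ fail this inequality. By submultiplicativity, they still satisfy $\log\|gax\|\ge\log\|x\|-\log\|g\|-\lambda_v$. Averaging gives
$$\frac1M\sum_{a\in E}\log\|gax\|\ge\log\|x\|+\Big(1-\frac6M\Big)\log\|g\|-\kappa_v-\lambda_v.$$
Now sum with weights $\omega_v$. The product formula removes the terms $\log|D_I|_v$, and $\sum_v\omega_v\lambda_v\le M\max_ah_o(a)$. ∎

**Lemma C.4.** *Every nonempty finite $A\subset SL_2(\mathbb C)$ has an $O(1)$-refinement containing no spread set.*

*Proof.* Fix $\varepsilon>0$ with $4c_1\varepsilon\le1$ and $M\varepsilon(4c_1+2)\le\varepsilon_0$. Put $k=Mk(\varepsilon)+1$, and suppose that every $k$-refinement of $A$ contains a spread set.

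We first reduce to a number field. All refinements lie in $AA^{-1}$. Consider the $\mathbb Q$-algebra generated by the entries of $A$ and the inverses of all nonzero $4\times4$ determinants formed from quadruples in $AA^{-1}$. It is finitely generated, so it has a homomorphism $\pi$ to a number field $K$. This map preserves the spread subsets of $AA^{-1}$, and $\pi(T_A(S))\subseteq T_{\pi(A)}(\pi(S))$. Our assumption thus passes to $\pi(A)$, and we may suppose $A\subset SL_2(K)$.

Define
$$R=1+\inf\Big\{\max_{g\in B}h_o(g):\ B\text{ an }M\text{-refinement of }A,\ o\in\mathcal B\Big\}.$$
Lemma C.2 gives $S\subseteq A$ with $|S|\le k-1$, and $z\in\mathcal B$, such that $h_z\le\varepsilon R$ on $T_A(S)$.

Choose $x\in A$ maximizing $h_z$. By assumption, $T_A(S\cup\{x\})$ contains a spread set $E$. Then $Ex\subseteq A$, and $h_z\le\varepsilon R$ on $E$.

The set $T_A(Ex)$ is an $M$-refinement. For $g$ in this set and $a\in E$ we have $gax\in A$, so $h_z(gax)\le h_z(x)$. Lemma C.3 gives $h_z(g)\le2c_1(1+\varepsilon R)$. By the definition of $R$,
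$$R-1\le2c_1+R/2,$$
so $R\le4c_1+2$. But then $\sum_{a\in E}h_z(a)\le M\varepsilon R\le\varepsilon_0$, contradicting Theorem A.1. ∎

**Proof of Theorem C.1.** Map $A$ to $SO(3)$ by $g\mapsto(\det g)g$, and let $\tilde A\subset SU(2)$ be the full preimage of its image. Given $\tilde S\subseteq\tilde A$, choose $S\subseteq A$ with the same image and $|S|\le|\tilde S|$. The image of $T_A(S)$ lies in the image of $T_{\tilde A}(\tilde S)$. Both maps have finite kernels, so it suffices to work in $SU(2)$.

By Lemma C.4, some $O(1)$-refinement $B$ contains no spread set. Take a maximal subset of $B$ in which any four or fewer elements are independent. It has fewer than $M$ elements, and each element of $B$ lies in the span of at most three of them. So $B$ is covered by $M^3$ hyperplanes. The space $\mathcal I$ of homogeneous polynomials of degree $M^3$ on $M_2(\mathbb C)$ that vanish on $B$ is therefore nonzero.

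Choose $S'\subseteq B$, of size at most $\binom{M^3+3}{3}$, that imposes the same conditions on these polynomials as $B$ does. If $g\in B':=T_B(S')$ and $P\in\mathcal I$, then $P(g\,\cdot)$ vanishes on $S'$, so it lies in $\mathcal I$. Hence $B'$ lies in the stabilizer of $\mathcal I$, a closed subgroup of $SU(2)$.

This subgroup is proper. Otherwise every $P\in\mathcal I$ would vanish on $SU(2)$, and hence on the real form $\mathbb R\cdot SU(2)$ of $M_2(\mathbb C)$, forcing $P=0$. If the subgroup is finite, we are done. We may therefore assume that $B'$ lies in the normalizer $Z\cup\tau Z$ of a circle $Z$.

The quotient of $Z$ by its torsion embeds in $\mathbb R$ as an abstract group. So there is a homomorphism $\phi:Z\to\mathbb R$ whose kernel is the torsion. Among pairs $a,b\in B'$ in a common coset of $Z$, choose one maximizing $\phi(a^{-1}b)$. Put $B''=T_{B'}(\{a,b\})$. For $g,g'\in B''$ in a common coset, maximality gives
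$$\phi(a^{-1}b)\ge\phi\big((ga)^{-1}g'b\big)=\phi(a^{-1}g^{-1}g'a)+\phi(a^{-1}b).$$
Exchanging $g$ and $g'$ shows that $\phi(a^{-1}g^{-1}g'a)=0$, so $g^{-1}g'$ has finite order.

Since $1\in B''$, it follows that $B''\subseteq Z_0\cup\tau'Z_0$ for some $\tau'\in\tau Z$ and some finite subgroup $Z_0\le Z$ containing $-1$. This union is a finite group, because $\tau'$ inverts $Z$ and $\tau'^2=-1$. ∎

## D. Proofs

### Proof of Proposition 2.3

The number of atoms is a feature, so we may work on a single $\mathcal C_m$, with $\Gamma=O(3)\times S_m$. Fix an invariant compact set $\mathcal K$. Call a function *approximable* if it is a limit of models of order $\nu$ in the $C^s$ seminorm on $\mathcal K$.

Call a point *good* if it has an invariant neighborhood $U$ such that all smooth invariants compactly supported in $U$ are approximable. By an invariant partition of unity, a smooth invariant whose compact support consists of good points is approximable. It therefore suffices to prove that every point is good.

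Suppose not. Closed subgroups of $\Gamma$ satisfy the descending chain condition, so there is a bad point $X$ whose stabilizer is minimal among bad points. Take slice coordinates $(u,\xi)$, where $u$ ranges over the vectors fixed by $\Gamma_X$ and $\xi$ over their orthogonal complement. Points with $\xi\ne0$ have smaller stabilizers, so they are good.

Locally defined invariants extend by a cutoff, so our hypothesis applies to them. Since $s\ge1$, some models agree with the coordinates $u$ to first order. After an equivariant change of coordinates, we may assume that the coordinates $u$ are themselves models.

Let $p_1,\dots,p_J$ be a basis of the $\Gamma_X$-invariant polynomials in $\xi$ of degree at most $s$. Choose models $a_j$ that agree with $p_j$ up to order $s$ at $X$. Expanding in $\xi$ gives
$$a_j=\sum_iN_{ji}(u)p_i(\xi)+O(|\xi|^{s+1}),\qquad N(0)=I.$$
The matrix $N(u)$ is invertible near $0$. Hence there is an invariant neighborhood $U'$ of $X$ on which every smooth invariant $f$ equals $a+O(|\xi|^{s+1})$, for a model of the form $a=\sum_jc_j(u)a_j$.

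Finitely many models separate $X$ from the compact set $\mathcal K\setminus U'$. Composing them with a bump function gives a model $\chi$ that vanishes near $\mathcal K\setminus U'$ and equals one on an invariant neighborhood $U\subset U'$ of $X$.

Let $f$ be compactly supported in $U$. Near $\mathcal K$, the function $f-\chi a=\chi(f-a)$ agrees with a smooth invariant $f_1$ that is compactly supported in $U'$ and is $O(|\xi|^{s+1})$. Let $\theta$ be a bump function equal to one near $0$. Then $\theta(|\xi|/\delta)f_1\to0$ in $C^s$ as $\delta\to0$. The function $(1-\theta(|\xi|/\delta))f_1$ is supported on good points. So $f$ is approximable and $X$ is good, a contradiction. ∎

### Proof of Theorem 2.5

*The environment.* Write $q=\prod p^{a_p}$ with $a_p\in\{1,2\}$. Put $Q=sq\ge4$ and $\zeta=e^{2\pi\mathrm i/Q}$. Let $\tau$ be the rotation by $2\pi/Q$ about the third axis, and let $x_j=\tau^j(1,0,1)/\sqrt2$ for $j\in\mathbb Z_Q$. The environment $X$ consists of:

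- the axial atoms $b_i=(0,0,1/(i+1))$, for $1\le i<s$;
- the full ring $\{x_j:j\in\mathbb Z_Q\}$;
- for each prime $p\mid q$, the ring $\{p\,x_j:\ 0\le(j\bmod p^{a_p})<p^{a_p-1}\}$.

The ring of $p$ has $Q/p$ atoms, so $|X|\le n$.

Say that an eigenvector of $\tau$ has *frequency* $\ell\in\mathbb Z_Q$ if its eigenvalue is $\zeta^\ell$. Let $\Sigma\subset\mathbb Z_Q$ consist of $0$ and the elements of order exactly $p^{a_p}$ for some $p\mid q$. We claim that $\mu_X=\sum_{x\in X}\delta_x$ contains only frequencies in $\Sigma$.

The axial atoms and the full ring have frequency $0$. The ring of $p$ has period $p^{a_p}$, so its frequencies have order dividing $p^{a_p}$. When $a_p=2$, its sites are equidistributed modulo $p$, so the frequencies of order $p$ are absent. This proves the claim.

Put $\ell_0=Q/\prod_{p\mid q}p$. Both $\ell_0$ and $\Sigma$ lie in $s\mathbb Z_Q$. For each $p\mid q$, the $p$-primary part of $\ell_0$ has order $p$. Writing $-\ell_0$ as a sum from $\Sigma$ therefore takes at least $a_p$ terms of order $p^{a_p}$, and at least $\Omega(q)$ terms in total.

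*A derivative that all models miss.* Put $\ell_i=1$ for $1\le i<s$, and $\ell_s=\ell_0-s+1$. Define complex displacement fields by
$$\xi_i(b_i)=(1,-\mathrm i,0)\quad(i<s),\qquad \xi_s(x_j)=\zeta^{-\ell_sj}x_j,$$
with all other values zero. Their supports are disjoint, and $\xi_i$ has frequency $\ell_i\equiv1\pmod s$. For $I\subseteq[s]=\{1,\dots,s\}$, let $\partial_I$ be the mixed derivative at $X$ along the $\xi_i$ with $i\in I$, extended complex multilinearly.

A feature of order $k$ is $\Phi_\varphi(Y)=\langle\mu_Y^{\otimes k},\varphi\rangle$. Mixed derivatives of $\mu_Y$ along different $\xi_i$ vanish, since their supports are disjoint. Thus $\partial_I\mu_Y^{\otimes k}$ is a sum of tensor products, each with one factor $\partial_i\mu_Y$ for every $i\in I$ and with $k-|I|$ factors $\mu_X$. The distribution $\partial_i\mu_Y$ has frequency $\ell_i$. As $\varphi$ is invariant,
$$\partial_I\Phi_\varphi=0\quad\text{unless}\quad k\ge|I|\ \text{ and }\ -\sum_{i\in I}\ell_i\in(k-|I|)\Sigma.$$

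For $0<|I|<s$, this condition fails modulo $s$. For $I=[s]$ it requires $k\ge s+\Omega(q)$. By the chain rule, $\partial_{[s]}$ vanishes on every model of order less than $s+\Omega(q)$.

*A target that has this derivative.* Write $y_j=y_{x_j}$, and define
$$A_i=\sum_j\zeta^j\Big\langle y_{b_i},\frac{y_j}{|y_j|}\Big\rangle\quad(i<s),\qquad A_s=\sum_j\zeta^{\ell_sj}(|y_j|-1),\qquad \psi=\prod_{i=1}^sA_i.$$
These functions are $O(3)$-invariant and vanish at $X$. We have $\partial_iA_i=Q/\sqrt2$ for $i<s$ and $\partial_sA_s=Q$. For $i\ne i'$, both $\partial_iA_{i'}$ and $\partial_i\overline{A_{i'}}$ vanish. Hence $\partial_{[s]}\psi\ne0$.

Also $\partial_1\overline{A_1}=0$, because $2\ell_1\ne0$ in $\mathbb Z_Q$. For $s\ge2$ this follows from $Q\ge4$. For $s=1$, the cube-free number $q$ has $\Omega(q)\ge3$, so $\ell_1=\ell_0$ has order at least $6$. Hence $\partial_{[s]}\overline\psi=0$.

A symmetry of $X$ fixes the axial atoms and acts on the rings by $j\mapsto\pm j+t$. The rotations among the symmetries are exactly those with $q\mid t$. Relabelling the atoms by one of these $s$ rotations multiplies $\psi$ by $\zeta^{-t\ell_0}=1$. Relabelling by a reflection turns $\psi$ into a multiple of $\overline\psi$.

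The sum $f$ of all these relabellings thus satisfies $\partial_{[s]}f=s\,\partial_{[s]}\psi\ne0$. It defines an invariant near the orbit of $X$, and extends to $\mathcal C_{\le n}$ by a cutoff. Its real or imaginary part cannot be approximated in $C^s$ by models of order less than $s+\Omega(q)$. ∎

### Proof of Theorem 3.1

Let $B\subseteq X$ be a basis of $L$. The set $A=\{g\in G:gB\subseteq X\}$ is finite and nonempty. Theorem C.1 gives $S'\subseteq A$ of size $O(1)$ such that $T_A(S')\subset G$ generates a finite group $F$. The set $S=S'B\subseteq X$ spans $L$, and $\prod_{z\in S}e_z$ is the indicator of $T_A(S')$. ∎

### Proof of Proposition 3.2

Let $S$ be an anchor of $X$, and put $k=1080(|S|+1)$. Suppose that $X'$ has the same features as $X$ up to order $k$. Taking $\varphi$ to be a narrow bump function of the Gram matrix shows that every tuple of length at most $k$ has equally many congruent copies in $X$ and in $X'$.

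In particular, the two spans have the same dimension, and $X'$ contains a copy of $S$. After applying an element of $O(3)$, we may assume $S\subseteq X'\subset L$. The copies in $X$ of a tuple $\mathbf z$ spanning $L$ correspond bijectively to the elements $g\in G$ with $g\mathbf z\subseteq X$. The same holds for $X'$.

Let $w'(g)=\mathbf 1[gS\subseteq X']$. If $w'(g)=1$, then $(S,gS)$ has a copy in $X$. So $w(u)=w(ug)=1$ for some $u$, which gives $g\in F$. Thus $w'$ is also supported in $F$.

Let $F$ act diagonally on the finite set $Z=F\times F(X\cup X')$, and define
$$f(g,z)=w(g)\mathbf 1_X(z),\qquad f'(g,z)=w'(g)\mathbf 1_{X'}(z).$$
The homogeneous $F$-invariant polynomials of degree $j\ge1$ are spanned by orbit sums of monomials. At $f$, such a sum has the value
$$\sum_{u\in F}\prod_{i=1}^jw(ug_i)\mathbf 1_X(uz_i).$$
The factor $w(ug_1)$ vanishes for $u\notin F$, so the sum can be extended to $G$. It therefore counts the copies of $(g_1S,z_1,\dots,g_jS,z_j)$ in $X$. Its value at $f'$ counts the copies in $X'$.

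These counts agree for $j\le1080$. Lemma B.1 gives $f'=uf$ for some $u\in F$, and comparing supports gives $X'=uX$. ∎

### Proof of Theorem 3.3

Choose a cyclic group of rotations $C\le F$ of index at most $120$.

*Step 1: the cyclic subgroup.* The restrictions of $\mathcal P_1$ to $C$ form a translation-invariant space spanned by rational functions. Its complexification is therefore spanned by a saturated set $\Sigma\ni0$ of characters. Likewise, the complexified restriction of $\mathcal P_k$ is spanned by $k\Sigma$.

An element $g\in C$ lies in the kernel of all characters in $\Sigma$ exactly when $e_z(g)=e_z(1)$ for all $z$, that is, when $g\in H$. So $\Sigma$ generates the character group of $\overline C=C/(C\cap H)$.

The function $w$ has at most $n$ nonzero values on $C$. Indeed, if $C$ is nontrivial, then some $z\in S$ lies off its axis, and $g\mapsto gz$ maps the support of $w|_C$ injectively into $X$. Thus $w$ descends to a nonzero rational function on $\overline C$, supported on at most $120n/|H|$ points.

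By Lemma B.2, its Fourier support contains a character $\chi$ such that $\langle\chi\rangle$ has index $q\le120n/|H|$ in $\langle\Sigma\rangle$. This support is saturated and lies in $|S|\Sigma$. Hence $\langle\chi\rangle\subseteq(3|S|)\Sigma$. Applying Lemma B.3 in $\langle\Sigma\rangle/\langle\chi\rangle$ gives
$$k_1\Sigma=\langle\Sigma\rangle,\qquad k_1=3|S|+\rho(q)+2\le\rho(n/|H|)+O(1).$$
Every real function on $\overline C$ is therefore the restriction of an element of $\mathcal P_{k_1}$. Choose $P_1\in\mathcal P_{k_1}$ that equals $\mathbf 1_{C\cap H}$ on $C$.

*Step 2: the other cosets.* For $g\in F$, consider the rational vector $f_g=(e_z(g))_{z\in FX}$. Its $C$-orbit depends only on the coset $gC$, and equals the orbit of $f_1$ exactly when $g\in HC$. For each coset $gC$ outside $HC$, Lemma B.1 thus gives an element of $\mathcal P_9$ that equals one on $C$ and zero on $gC$. Let $P_2\in\mathcal P_{1080}$ be the product of these elements.

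The function $wP_1P_2$ vanishes outside $HC$ and equals $\mathbf 1_{C\cap H}$ on $C$. It is invariant under left multiplication by $H$, so it equals $\mathbf 1_H$. ∎

### Proof of Proposition 4.1

Write $\mathbf 1_H=wP$ with $P\in\mathcal P_k$, as in Theorem 3.3.

*Averages are features.* Let $J\subseteq X$, and let $\psi$ be a smooth function of the Gram matrix of $(y_x)_{x\in J}$, defined near its value at $X$. We claim that
$$\sum_{h\in H}\psi\big((y_{hx})_{x\in J}\big)\tag{3}$$
agrees near $X$ with a linear combination of features of order at most $k+|S|+|J|$.

For a monomial $e_{z_1}\cdots e_{z_j}$ of $P$, let $\mathbf z$ list $S$, then $z_1,\dots,z_j$, then $J$. Let $\varphi$ be the product of $\psi$, applied to the last $|J|$ arguments, and a bump function of the full Gram matrix. Choose the bump to equal one near the Gram matrix of $\mathbf z$. Make its support small enough that $\psi$ is defined there, and that it excludes every other Gram matrix of a tuple from $X$. Since $\mathbf z$ spans $L$, for $Y$ near $X$ we have
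$$\Phi_\varphi(Y)=\sum_{g\in G:\ gJ\subseteq X}w(g)\,e_{z_1}(g)\cdots e_{z_j}(g)\;\psi\big((y_{gx})_{x\in J}\big).$$
Combining these features with the coefficients of $P$ gives (3).

Now let $f$ be a smooth invariant. By Schwarz's theorem, it is locally a smooth function of the Gram matrix $\mathsf G$. For $h\in H$, the map $Y\mapsto(h^{-1}y_{hx})_x$ is an isometry that fixes $X$ and preserves $f$. So if a function of $\mathsf G$ equals $f+O(|Y-X|^{s+1})$, its average over relabellings by $H$ does too. We use two such functions.

*The bound with $s$.* Choose a basis $B\subseteq X$ of $L$. Use the following local coordinates on symmetric matrices:
$$u_{xb}=\mathsf G_{xb}-\langle x,b\rangle\quad(b\in B),\qquad v_{xx'}=\mathsf G_{xx'}-\mathsf G_{xB}\mathsf G_{BB}^{-1}\mathsf G_{Bx'}\quad(x,x'\notin B).$$
The number $v_{xx'}$ is the inner product of the components of $y_x$ and $y_{x'}$ orthogonal to the span of $(y_b)_{b\in B}$. Therefore $u=O(|Y-X|)$ and $v=O(|Y-X|^2)$.

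Give each $u$ weight one and each $v$ weight two, and truncate the Taylor expansion of $f$ at weight $s$. The error is $O(|Y-X|^{s+1})$. Each retained monomial involves only $B$ and at most $s$ other atoms. By the claim, the average over $H$ agrees near $X$ with a model of order $k+|S|+s+3$.

*The bound with $2|H|$.* Take instead the Taylor polynomial of degree $s$ in the entries of $\mathsf G$, and average it over $H$. By Noether's bound, the result is a polynomial in averages of monomials of degree at most $|H|$. Each such monomial involves at most $2|H|$ atoms. The claim now gives a model of order $k+|S|+2|H|$.

Since $k+|S|\le\rho(n/|H|)+O(1)$, the smaller of the two orders proves the proposition. ∎
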